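# Reduction of differential inclusions to a single sweeping process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haddad, Jourani and Thibault reduced the sweeping process with positively $\alpha$-far sets to an unconstrained differential inclusion. We prove a converse. For each $n$ and each $\alpha<1$ we construct one Lipschitz moving $\alpha$-far set in $\mathbb R^{2n+12}$ whose unperturbed sweeping process contains every integrably bounded inclusion in $\mathbb R^n$ that is measurable and has a closed graph in the state. Once the speed of the set and the initial point are suitably chosen, the trajectories of the process project bijectively onto the solutions of the inclusion, through a Lipschitz lifting. The Clarke normal cone gives all such inclusions with nonempty convex values, and the limiting normal cone gives all of them. Such a lifting is in general impossible with regular sets, and hence for $\alpha=1$. Each differential equation with a bounded uniformly continuous right-hand side is obtained by translating a suitable $C^1$ set at constant velocity.

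*Keywords:* Sweeping process; $\alpha$-far sets; normal cone; differential inclusion; Steiner point; Nash embedding.

*2020 Mathematics Subject Classification:* 34A60, 49J52, 49J53

## 1 Introduction

The sweeping process of J.J. Moreau [15] is the constrained differential inclusion

$$-\dot u(t)\in N(C(t),u(t))\ \text{ a.e. } t\in[T_0,T],\qquad u(T_0)=u_0\in C(T_0).\tag{1.1}$$

Moreau worked with convex sets. A fixed convex set with an exterior force appears in the work of C. Henry [11] on planning procedures. In finite dimension, existence for merely closed sets and the Clarke normal cone is due to Benabdellah [2], Colombo and Goncharov [7], and Thibault [21]. For the limiting normal cone, Georgiev and Ribarska [9] and Bivas and Ribarska [3] obtained solutions when the data are definable in an o-minimal structure.

Haddad, Jourani and Thibault [10] introduced the positively $\alpha$-far sets, a class much larger than that of prox-regular sets and studied further in [12]. Extending [21], they showed that for such sets every solution of the unconstrained inclusion

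$$-\dot u(t)\in\frac1{\alpha^2}|\dot\zeta(t)|\,\partial d(u(t),C(t)),\qquad u(T_0)=u_0,\tag{1.2}$$

solves (1.1). Here $\zeta$ controls the variation of $C(\cdot)$. This makes the general theory of

$$\dot x(t)\in F(t,x(t)),\qquad x(T_0)=x_0\in\mathbb R^n,\tag{1.3}$$

available for the sweeping process.

The inclusions (1.1) and (1.2) look much more special than (1.3): one is driven by geometry alone, and the other is of gradient type. One may therefore expect $\alpha$-far sweeping processes to keep some structure that general inclusions lack, as convex ones keep nonexpansiveness and prox-regular ones keep uniqueness.

We show that, up to a change of dimension, they reproduce every behavior of (1.3). Let $F$ be measurable, upper semicontinuous in $x$ and integrably bounded, with nonempty compact convex values. Let $G\subset F$ be measurable with closed graph in $x$; its values may be nonconvex or empty. Theorem 2 provides one $\alpha$-far moving set in $\mathbb R^{2n+12}$, independent of $F$ and $G$, such that for a suitable speed and a suitable initial point:

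- the solutions of (1.1) with the Clarke cone project bijectively onto those of (1.3);
- the solutions of (1.1) with the limiting cone project bijectively onto those of

$$\dot x(t)\in G(t,x(t)),\qquad x(T_0)=x_0.\tag{1.4}$$

The same holds for (1.2), which is thus a normal form for these inclusions.

We know of no earlier converse of the reduction theorem. Two lines of work are close in spirit. Lipschitz functions with very large subdifferentials (Borwein and Wang [4]) have been used by Daniilidis and Drusvyatskiy [8] to produce pathological subgradient trajectories. A large subdifferential readily admits prescribed curves as solutions; our main difficulty is to exclude all other curves. Tao [20] used the smooth Nash embedding theorem to realize certain smooth flows in potential wells. We borrow the idea of encoding a flow in a metric, but our right-hand sides are discontinuous and multivalued. We therefore combine the $C^1$ iteration of Nash [16] with the bound for Steiner points of nested convex sets used in [5], and with stabilization by vibration as in Kapitza's pendulum [13].

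Section 2 collects the tools. Section 3 proves the converse reduction for inclusions with closed graph and shows that nonregular sets are needed. Section 4 constructs the universal set and treats ordinary differential equations.

## 2 Notation and preliminaries

All spaces are Euclidean. The closed unit ball is $\mathbb B$, and $B[a,r]:=a+r\mathbb B$. We write $C_b^\infty$ for the smooth mappings that are bounded together with each of their derivatives. Solutions of differential inclusions are absolutely continuous.

The Fréchet, Mordukhovich limiting and Clarke normal cones are denoted by $N^F,N^L,N^C$, and the associated subdifferentials by $\partial^F,\partial^L,\partial^C$ (see [6, 18]). A closed set is *regular* if $N^F=N^C$ at each of its points. For a Lipschitz function, $\partial^C$ is the convex hull of $\partial^L$ and has a closed graph. It is also the convex hull of the limits of gradients taken outside any given null set [6, Theorem 2.5.1]. Subdifferentials of a function of $(t,U)$ are taken in $U$, with $t$ fixed.

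**Definition 1** ([10]) *Let $\alpha\in\,]0,1]$ and $\rho\in\,]0,+\infty]$. A closed set $S$ is $\alpha$-far with radius $\rho$ if $d(0,\partial^Cd(u,S))\ge\alpha$ whenever $0<d(u,S)<\rho$.*

The reduction theorem [10, Theorem 1] uses two assumptions:

$(\mathbf H_1)$: the sets $C(t)$ are nonempty, closed and $\alpha$-far with a common radius $\rho$;

$(\mathbf H_2)$: $C(s)\subset C(t)+|\zeta(t)-\zeta(s)|\mathbb B$ for all $s,t$, with $\zeta$ absolutely continuous.

It states that under $(\mathbf H_1)$ and $(\mathbf H_2)$ each solution of (1.2) with $u_0\in C(T_0)$ solves (1.1), both for $(N^C,\partial^C)$ and for $(N^L,\partial^L)$.

Our sets will be of the following kind.

**Proposition 1** *Let $S$ be the epigraph of an $l$-Lipschitz function $\gamma$, let $0<\alpha\le(1+l^2)^{-1/2}$, and let $(N,\partial)$ be $(N^C,\partial^C)$ or $(N^L,\partial^L)$. Then $S$ is $\alpha$-far with radius $+\infty$, and at $u=(U,\gamma(U))$*

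$$N(S,u)=\mathbb R_+\big(\partial\gamma(U)\times\{-1\}\big),\qquad [0,\alpha]\big(\partial\gamma(U)\times\{-1\}\big)\subset\partial d(u,S).\tag{2.1}$$

**Proof.** The equality is classical [18, Theorems 8.9 and 9.13]. The inclusion follows from $\partial^Ld(u,S)=N^L(S,u)\cap\mathbb B$ (see [18, Example 8.53]), by taking convex hulls in the Clarke case. Outside $S$, any gradient of $d(\cdot,S)$ is a unit limiting normal at the nearest point, so its last coordinate is at most $-\alpha$. This bound passes to limits and convex hulls. $\square$

We often use the following *barrier principle*. If an absolutely continuous function starts at a value at most $a$, and its derivative is nonpositive a.e. where its value lies in some nonempty interval $]a,b[$, then it never exceeds $a$.

An upper semicontinuous multimapping need not have a continuous selection. The next notion serves as a substitute. We write $\xi=(t,x)\in\mathbb R^{1+n}$.

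**Definition 2** *A chain is a sequence of mappings $v_k\in C_b^\infty(\mathbb R^{1+n},\mathbb R^n)$ and $\ell_k\in C_b^\infty(\mathbb R^{1+n},\mathbb R)$, $k\ge0$, with $v_0=0$, $\ell_0=0$ and*

$$\|v_k(\xi)-v_{k-1}(\xi)\|\le\ell_k(\xi)-\ell_{k-1}(\xi),\qquad\sup_k\|\ell_k\|_\infty<\infty,\qquad\|\ell_k-\ell_{k-1}\|_\infty\to0 .$$

*With it we associate the numbers $\varepsilon_k:=2^{-k}+\sup_{j\ge k}\|\ell_j-\ell_{j-1}\|_\infty^{1/2}$, $k\geq1$, which decrease to $0$.*

**Lemma 1** *Let $F:\mathbb R^{1+n}\rightrightarrows\mathbb R^n$ have a closed graph and nonempty convex values contained in $r\mathbb B$. There is a chain such that*

$$d(v_{k_j}(\xi_j),F(\xi))\to0\quad\text{whenever } k_j\to\infty\text{ and }\xi_j\to\xi.\tag{2.2}$$

**Proof.** For a nonempty compact convex set $A\subset r\mathbb B$ with support function $\sigma_A$, put

$$s(A):=n\int\sigma_A(e)\,e\,de,\qquad m(A):=n\int\sigma_A(e)\,de,$$

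where $de$ is the uniform probability on the unit sphere. The Steiner point $s(A)$ belongs to $A$ (see [19]), and $0\le m(A)\le nr$. If $A'\subset A$, then $\sigma_{A'}\le\sigma_A$, whence

$$\|s(A)-s(A')\|\le m(A)-m(A').\tag{2.3}$$

We apply this to the standard decreasing approximation of $F$ (see [1]). For $j\ge0$ take a smooth partition of unity $(\psi_{j,a})_a$ formed by the translates of one function along a lattice, with $\psi_{j,a}$ supported in $B[a,3^{-j}]$. Put $A_{0,a}:=r\mathbb B$ and $A_{j,a}:=\operatorname{co}F(B[a,2\cdot3^{-j}])$ for $j\ge1$, and let

$$\bar v_j:=\sum_a\psi_{j,a}\,s(A_{j,a}),\qquad\bar\ell_j:=nr-\sum_a\psi_{j,a}\,m(A_{j,a}).$$

If $\psi_{j,a}(\xi)\psi_{j+1,b}(\xi)>0$, then $B[b,2\cdot3^{-j-1}]\subset B[\xi,3^{-j}]\subset B[a,2\cdot3^{-j}]$, so $A_{j+1,b}\subset A_{j,a}$. Averaging (2.3) with the weights $\psi_{j,a}\psi_{j+1,b}$ gives $\|\bar v_{j+1}-\bar v_j\|\le\bar\ell_{j+1}-\bar\ell_j$.

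Between $(\bar v_j,\bar\ell_j)$ and $(\bar v_{j+1},\bar\ell_{j+1})$ insert $j$ equally spaced convex combinations. The resulting sequence is a chain. Since $\bar v_j(\xi)\in\operatorname{co}F(B[\xi,3^{1-j}])$ for $j\geq 1$, property (2.2) follows from the upper semicontinuity of $F$ and the convexity of its values. $\square$

Call $\varphi:\mathbb R^{1+n}\to\mathbb R^{n+3}$ a *framed immersion* if $D\varphi\in C_b^\infty$, the matrix $D\varphi^\top D\varphi$ is uniformly positive definite, and there are orthonormal fields $\nu_1,\nu_2\in C_b^\infty$ orthogonal to the range of $D\varphi$. The next lemma is one stage of the construction of Nash [16]. We include the proof because we need uniform estimates on the whole space.

**Lemma 2** *Let $\varphi$ be a framed immersion, let $B\in C_b^\infty$ be a uniformly positive definite field of symmetric matrices of order $1+n$, and let $\delta>0$. There is a framed immersion $\tilde\varphi$ with*

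$$\|\tilde\varphi-\varphi\|_\infty\le\delta,\quad\|D\tilde\varphi^\top D\tilde\varphi-D\varphi^\top D\varphi-B\|_\infty\le\delta,\quad\|D\tilde\varphi-D\varphi\|_\infty\le c_n\|B\|_\infty^{1/2},$$

*where $c_n$ depends only on $n$.*

**Proof.** Each positive definite matrix has positive coordinates in some basis of the symmetric matrices made of matrices $ee^\top$ with $\|e\|=1$. Indeed, this holds for the sum of the elements of any such basis, and one then applies a congruence. The coordinates stay positive near the given matrix. Cover the compact closure of the range of $B$ by a fine grid, and use smooth cutoffs whose squares add up to one. This gives a finite decomposition

$$B=\sum_ia_i^2\,e_ie_i^\top,\qquad a_i\in C_b^\infty,\quad\|e_i\|=1,$$

in which the number of nonzero terms at each point is bounded in terms of $n$.

For one term $a^2ee^\top$ and a large $\lambda$, put

$$\varphi'(\xi):=\varphi(\xi)+\frac{a(\xi)}\lambda\big(\sin(\lambda\langle e,\xi\rangle)\,\nu_1(\xi)+\cos(\lambda\langle e,\xi\rangle)\,\nu_2(\xi)\big).$$

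Uniformly in $\xi$ we have $D\varphi'=D\varphi+a\nu e^\top+O(1/\lambda)$, where $\nu$ is a unit normal to $\varphi$. Hence

$$D\varphi'^\top D\varphi'=D\varphi^\top D\varphi+a^2ee^\top+O(1/\lambda).$$

The formula for $D\varphi'$ also shows that the old normal plane is uniformly transversal to the new tangent space. Projecting $\nu_1,\nu_2$ on the new normal plane and orthonormalizing, we see that $\varphi'$ is framed.

Treat the terms one after another, each with a sufficiently large $\lambda$. The last estimate of the lemma follows from $\sum_ia_i^2=\operatorname{tr}B$ and the bound on the number of nonzero terms. $\square$

## 3 Converse reduction theorem

In this section the pair $(F,G)$ satisfies the following assumption.

$(\mathbf H_3)$: $F,G:\mathbb R\times\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graphs, the values of $F$ are nonempty and convex, and $G(t,x)\subset F(t,x)\subset r\mathbb B$ for some $r>0$.

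The moving set is built from three functions. The first confines trajectories to a graph $y=\varphi(t,x)$. A convex edge along that graph would do this too, but its normals would create velocities outside $F$. We use instead a sequence of barriers whose strengths tend to zero.

Below, the constants in $O(\cdot)$ depend neither on $k$ nor on the point, and $\nabla$ without a subscript is the gradient in all the variables.

**Lemma 3** *Let $(v_k,\ell_k)$ be a chain. There exist numbers $\delta_k\downarrow0$, smooth mappings $\varphi_k,w_k$ and a Lipschitz mapping $\varphi$ from $\mathbb R^{1+n}$ into $\mathbb R^{n+3}$, and a Lipschitz function $f$ on $\mathbb R^{1+n}\times\mathbb R^{n+3}$, such that, with*

$$V_k:=(v_k,w_k),\quad r_k(\xi,y):=\|y-\varphi_k(\xi)\|,\quad W_k:=\{r_k\le3\delta_k\},\quad\mathcal M:=\operatorname{gph}\varphi,$$

*the following hold for $k\ge1$.*

**(a)** *$\|\varphi-\varphi_k\|_\infty\le\delta_k/2$, $D\varphi_k=O(1)$ and $D\varphi_k-D\varphi_{k-1}=O(\varepsilon_k)$. The $W_k$ are decreasing closed neighborhoods of $\mathcal M$ with intersection $\mathcal M$.*

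**(b)** *$w_k=D\varphi_k\,(1,v_k)+O(\varepsilon_k)$ and $\|V_k\|^2=2e^{2\ell_k}-1+O(\varepsilon_k)$.*

**(c)** *$f$ vanishes on $\mathcal M$, is smooth outside $\mathcal M$, and for $k\ge2$*

$$\nabla f=(-\|V_k\|^2,V_k)+O(\sqrt{\varepsilon_{k-1}})\quad\text{on }W_k\setminus W_{k+1}.$$

**(d)** *On the shell $\Sigma_k:=\{\delta_k/2<r_k<2\delta_k\}$, with $a_k:=\sqrt{\varepsilon_k}\,r_k/\delta_k$,*

$$\nabla f=(-\|V_k\|^2,V_k)-a_k\nabla r_k+O(\varepsilon_k),$$

$$\nabla r_k=O(1),\qquad\|\nabla_yr_k\|=1,\qquad\langle\nabla r_k,(1,V_k)\rangle=O(\varepsilon_k).$$

**Proof. Step 1.** Let $Q_k(\xi)$ be the symmetric matrix of the quadratic form

$$(s,p)\mapsto2e^{2\ell_k}\|(s,p-sv_k)\|^2-\|(s,p)\|^2\quad\text{on }\mathbb R\times\mathbb R^n .$$

By Definition 2,

$$\|(s,p-sv_{k-1})\|\le(1+\|v_k-v_{k-1}\|)\,\|(s,p-sv_k)\|\le e^{\ell_k-\ell_{k-1}}\|(s,p-sv_k)\|.$$

Hence $I=Q_0\le Q_1\le Q_2\le\cdots$. Moreover

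$$Q_k=O(1),\qquad Q_k-Q_{k-1}=O(\varepsilon_k^2),\qquad Q_k\,(1,v_k)=(2e^{2\ell_k}-1,\,-v_k).\tag{3.1}$$

**Step 2.** We construct framed immersions $\varphi_k$ satisfying

$$\big\|D\varphi_k^\top D\varphi_k-Q_k+\tfrac124^{-k}I\big\|_\infty\le\tfrac164^{-k}.\tag{3.2}$$

Start with $\varphi_0(\xi):=(\xi/\sqrt2,0,0)$ and $\delta_0:=1$. Given $\varphi_{k-1}$, put $w_k:=D\varphi_{k-1}\,(1,v_k)$ and choose $\delta_k>0$ with

$$\delta_k\le\delta_{k-1}/8,\qquad\delta_k\|Dw_k\|_\infty\le\varepsilon_k.\tag{3.3}$$

By Step 1 and (3.2) for $k-1$, the field $B:=Q_k-\frac124^{-k}I-D\varphi_{k-1}^\top D\varphi_{k-1}$ satisfies $B\ge\frac564^{-k}I$ and $B=O(\varepsilon_k^2)$. Lemma 2 gives $\varphi_k$ with (3.2) and

$$\|\varphi_k-\varphi_{k-1}\|_\infty\le2^{-k}\delta_k,\qquad D\varphi_k-D\varphi_{k-1}=O(\varepsilon_k).\tag{3.4}$$

By (3.1) and (3.2), $D\varphi_k=O(1)$. Thus $\varphi_k$ converges uniformly to a Lipschitz mapping $\varphi$, with $\|\varphi-\varphi_k\|_\infty\le\delta_k/7$. Further,

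$$W_{k+1}\subset\{r_k\le4\delta_{k+1}\}\subset\{r_k\le\delta_k/2\}.\tag{3.5}$$

This proves (a) and the first part of (b). From (3.1) and (3.2) we then get

$$D\varphi_k^\top w_k=(2e^{2\ell_k}-1,\,-v_k)+O(\varepsilon_k).\tag{3.6}$$

Taking the inner product with $(1,v_k)$ gives the second part of (b).

**Step 3.** Put $f_0:=0$ and, for $k\geq1$,

$$f_k(\xi,y):=\langle w_k(\xi),y-\varphi_k(\xi)\rangle-\frac{\sqrt{\varepsilon_k}}{2\delta_k}\,r_k(\xi,y)^2 .$$

By (3.3), (3.6) and (b),

$$\nabla f_k=(-\|V_k\|^2,V_k)-a_k\nabla r_k+O(\varepsilon_k)\quad\text{on }W_k,\tag{3.7}$$

where $a_k\nabla r_k$ is read as $0$ when $r_k=0$. For $r_k>0$ we have $\nabla r_k=(-D\varphi_k^\top e,e)$ with $e:=(y-\varphi_k)/r_k$. Together with (a) and (b), this gives the assertions on $\nabla r_k$ in (d).

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,2]$ and to $0$ on $[3,+\infty[$. Define

$$f:=\sum_{k\ge1}\chi_k\,(f_k-f_{k-1}),\qquad\chi_k:=\chi(r_k/\delta_k).$$

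The sum is locally finite outside $\mathcal M$, and on $\mathcal M$ it equals $\lim f_k=0$. By (3.5), $f=f_k$ on $\Sigma_k$, which completes (d). Likewise

$$f=\chi_kf_k+(1-\chi_k)f_{k-1}\quad\text{on }W_k\setminus W_{k+1}.$$

Let $k\ge2$. We have $V_k-V_{k-1}=O(\varepsilon_{k-1})$, and on $W_k$ both $r_k$ and $r_{k-1}$ are at most $4\delta_k$. With (3.4) this yields $f_k-f_{k-1}=O(\sqrt{\varepsilon_{k-1}}\,\delta_k)$ on $W_k$. Since $\nabla\chi_k=O(1/\delta_k)$, the estimate in (c) follows from (3.7).

Finally, $f=O(\delta_k)$ on $W_k$, so $f$ is continuous. It vanishes on the closed set $\mathcal M$ and has a bounded gradient elsewhere, so it is Lipschitz. $\square$

The second function separates the two normal cones. It traps trajectories at the origin of a plane although its gradient stays away from zero.

**Lemma 4** *There are $\Lambda>3$ and a Lipschitz function $g$ on $\mathbb R\times\mathbb R^2$ such that, with $\sigma_i:=(2\Lambda)^{-2i}$ for $i\ge1$, the following hold.*

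**(a)** *$g(t,0)=0$. For $\eta\ne0$, $g$ is smooth and $\|\nabla_\eta g(t,\eta)\|\ge1/2$.*

**(b)** *$g(t,\eta)=\eta_1-\|\eta\|/4$ when $\Lambda\sigma_i\le\|\eta\|\le4\Lambda\sigma_i$.*

**(c)** *Let $\eta(\cdot)$ be absolutely continuous on $[T_0,T]$ with $\eta(T_0)=0$. Suppose that $\dot\eta=\mu\nabla_\eta g(t,\eta)$, with $|\mu(t)-1|\le1/10$, for a.e. $t$ such that $\|\eta(t)\|\in\bigcup_i\,]\sigma_i/2,3\sigma_i[$. Then $\eta\equiv0$.*

**Proof.** Write $e(\theta):=(\cos\theta,\sin\theta)$. Let $j_0<3$ be the first positive zero of the Bessel function $J_0$, so that $\int_0^{2\pi}e(j_0\sin s)\,ds=0$. For $\Lambda$ large there is a smooth function $\psi$ with values in $[0,1]$, supported in $]1/\Lambda,\Lambda[$, equal to $1$ on $[1/2,3]$, and with $|s\psi'(s)|\le1/12$. Put $g(t,0):=0$ and, for $\eta\neq0$,

$$g(t,\eta):=\langle e(\Theta(t,\|\eta\|)),\eta\rangle-\tfrac14\|\eta\|,\qquad\Theta(t,s):=\sum_{i\ge1}\psi(s/\sigma_i)\,j_0\sin(4\pi t/\sigma_i).$$

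The terms of $\Theta$ have disjoint supports and vanish on the annuli in (b), which proves (b). We have $|s\,\partial_s\Theta|\le1/4$ and $|s\,\partial_t\Theta|\le12\pi\Lambda$. Hence $g$ is Lipschitz and $\|\nabla_\eta g-e(\Theta)\|\le1/2$, which gives (a).

For (c), fix $i$ and let $c(t):=\int_0^te(j_0\sin(4\pi s/\sigma_i))\,ds$. This curve has unit speed and period $\sigma_i/2$, so $\|c\|\le\sigma_i/4$. Put $\varrho:=\|\eta-c\|$. Where $\sigma_i<\varrho<2\sigma_i$ we have $\sigma_i/2<\|\eta\|<3\sigma_i$, and therefore

$$\dot\eta-\dot c=(\mu-1)\dot c-\frac{\mu\,\eta}{4\|\eta\|}.$$

There $\|c\|\le\varrho/4$, so the cosine of the angle between $\eta$ and $\eta-c$ exceeds $9/10$. Thus $\dot\varrho\le\frac1{10}-\frac14(\frac9{10})^2<0$. The barrier principle gives $\|\eta\|\le5\sigma_i/4$ on $[T_0,T]$. Now let $i\to\infty$. $\square$

The third step inserts the required velocities in the subdifferential without disturbing the barriers. Take the chain of Lemma 1 and the objects of Lemmas 3 and 4. Write

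$$U=(x,y,\eta)\in\mathbb R^n\times\mathbb R^{n+3}\times\mathbb R^2,\qquad\Psi(t,x):=(x,\varphi(t,x),0),$$

$$h_0(t,U):=f(t,x,y)+g(t,\eta),\qquad R:=(2+r)\operatorname{Lip}\varphi .$$

For a Lipschitz function $h$ put $\partial^+h:=-\partial^L(-h)$. This is the set of limits of Fréchet supergradients, and its convex hull is $\partial^Ch$.

**Lemma 5** *There is a Lipschitz function $h$ on $\mathbb R\times\mathbb R^{2n+5}$ with the following properties.*

**(a)** *$h=h_0$ on $\{\eta=0\}$. Further, $h=h_0$ near each point with $\sigma_i/2<\|\eta\|<3\sigma_i$ for some $i$, and near each point with $\eta=0$ and $y\ne\varphi(t,x)$.*

**(b)** *For all $t,x,p$ and all $q\in\mathbb R^{n+3}$,*

$$(p,q,0)\in\partial^Ch(t,\Psi(t,x))\ \Longrightarrow\ p\in F(t,x),$$

$$(p,q,0)\in\partial^+h(t,\Psi(t,x))\ \Longrightarrow\ p\in G(t,x).$$

*Both converse implications hold when $\|q\|\le R$.*

**Proof. Step 1.** Let $\Delta:=\{(1,0),(-1,1),(-1,-1)\}$ and $b_*:=(3/4,0)$. Then $0\in\operatorname{co}\Delta$, while no segment from $b_*$ to a point of $\Delta$ contains $0$. The multimapping

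$$\mathcal D(t,x):=\big(F(t,x)\times R\mathbb B\times\Delta\big)\cup\big(G(t,x)\times R\mathbb B\times\{0\}\big)$$

is bounded and has a closed graph. List successively finite $1/j$-nets of $\operatorname{gph}\mathcal D\cap j\mathbb B$ for $j=1,2,\dots$. This gives points $(t^i,x^i,P^i)\in\operatorname{gph}\mathcal D$ and positive numbers $\rho_i\to0$ such that each point of $\operatorname{gph}\mathcal D$ is within $\rho_i$ of $(t^i,x^i,P^i)$ for infinitely many $i$.

Choose $U^i=(x^i,y^i,\eta^i)$ with

$$\|y^i-\varphi(t^i,x^i)\|=(R+1)\rho_i,\qquad\eta^i:=(2\Lambda\sigma_i,0),$$

and put $I_i:=[t^i-2\rho_i,t^i+2\rho_i]$. For $t\in I_i$ we have $y^i\ne\varphi(t,x^i)$. So $h_0$ is smooth near $I_i\times\{U^i\}$, and $\nabla_\eta h_0(t,U^i)=b_*$.

Take smooth cutoffs $\psi_i$ and $\vartheta_i$ with values in $[0,1]$ as follows. The function $\psi_i$ is supported in $I_i$ and equals $1$ on $[t^i-\rho_i,t^i+\rho_i]$. The function $\vartheta_i$ is supported in $B[U^i,s_i]$, equals $1$ near $U^i$, and satisfies $\|U-U^i\|\,\|\nabla\vartheta_i(U)\|\le\rho_i$. For any $s_i>0$, a slowly varying function of $\log\|U-U^i\|$ has these properties. Define

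$$h(t,U):=h_0(t,U)+\sum_i\psi_i(t)\,\vartheta_i(U)\,\langle P^i-\nabla_Uh_0(t,U^i),\,U-U^i\rangle .$$

We take $s_i<\Lambda\sigma_i$ so small that $h_0$ is smooth near $Z_i:=I_i\times B[U^i,s_i]$, that $\|\nabla_Uh_0(t,U)-\nabla_Uh_0(t,U^i)\|\le\rho_i$ on $Z_i$, and that the time derivative of the $i$-th term is bounded by $1$. Then

$$\nabla_Uh=(1-\psi_i\vartheta_i)\,\nabla_Uh_0(t,U^i)+\psi_i\vartheta_i\,P^i+O(\rho_i)\quad\text{on }Z_i.\tag{3.8}$$

The compact sets $Z_i$ lie in the disjoint regions $\Lambda\sigma_i<\|\eta\|<3\Lambda\sigma_i$, and they accumulate only at points $(t,\Psi(t,x))$. This proves (a). The added terms are uniformly Lipschitz with disjoint supports, so $h$ is Lipschitz.

**Step 2.** We have $\nabla_Uh(t,U^i)=P^i$ when $|t-t^i|\le\rho_i$. By the choice of the points $(t^i,x^i,P^i)$,

$$\mathcal D(t,x)\subset\partial^+h(t,\Psi(t,x)).$$

Since $0\in\operatorname{co}\Delta$, the converse implications in (b) follow.

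**Step 3.** It remains to show that each $(p,q,b)\in\partial^+h(t,\Psi(t,x))$ satisfies $p\in F(t,x)$, and satisfies $p\in G(t,x)$ if $b=0$. The Clarke implication then follows from the convexity of $F(t,x)$.

The graph of $\varphi(t,\cdot)$ is a null set. Hence Lemma 3(a), (c) and (2.2) give

$$\partial^Cf(t,x,\varphi(t,x))\subset F(t,x)\times\mathbb R^{n+3}.\tag{3.9}$$

Write $(p,q,b)$ as the limit of Fréchet supergradients $(p_j,q_j,b_j)$ of $h(t,\cdot)$ at points $U_j=(x_j,y_j,\eta_j)\to\Psi(t,x)$. After passing to a subsequence, one of two cases occurs.

Suppose first that no $(t,U_j)$ lies in $\bigcup_iZ_i$. If $\eta_j\ne0$, then $h=h_0$ near $(t,U_j)$, and $\|b_j\|\ge1/2$. If $\eta_j=0$, test the supergradient inequality at the points $(x_j,y_j,(\Lambda\sigma_i,0))$ with $i\to\infty$. By Lemma 4(b), the first coordinate of $b_j$ is at least $3/4$. In both situations $(p_j,q_j)$ is a Fréchet supergradient of $f(t,\cdot)$ at $(x_j,y_j)$. Therefore $b\ne0$, and $p\in F(t,x)$ by (3.9).

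Suppose next that $(t,U_j)\in Z_{i_j}$ for all $j$. Then $i_j\to\infty$, so $t^{i_j}\to t$ and $U^{i_j}\to\Psi(t,x)$. Along a further subsequence, (3.8) and (3.9) give

$$(p,q,b)=(1-\theta)(p',q',b_*)+\theta(p'',q'',b''),$$

with $\theta\in[0,1]$, $p'\in F(t,x)$ and $(p'',q'',b'')\in\mathcal D(t,x)$. Thus $p\in F(t,x)$. If $b=0$, the choice of $\Delta$ forces $b''=0$ and $\theta=1$, so $p=p''\in G(t,x)$. $\square$

We can now identify the trajectories. The factor $\mu$ below will be the multiplier in the normal cone.

**Proposition 2** *There is $\kappa_0>0$ such that the following holds for each $\kappa\in[0,\kappa_0]$. Let $U(\cdot)$ be absolutely continuous on $[T_0,T]$ with $U(T_0)=\Psi(T_0,x_0)$, and put $\mu(t):=1-\kappa\frac d{dt}h(t,U(t))$. Then*

$$\dot U(t)\in\mu(t)\,\partial^Ch(t,U(t))\quad\text{a.e.}\tag{3.10}$$

*if and only if $U(t)=\Psi(t,x(t))$ for a solution $x(\cdot)$ of (1.3). The same holds with $\partial^+h$ and (1.4).*

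**Proof.** Let $x(\cdot)$ solve (1.3) or (1.4), and let $U(t)=\Psi(t,x(t))$. Then $h(t,U(t))=0$, so $\mu=1$. Also $\dot U=(\dot x,q,0)$ with $\|q\|\le R$. Lemma 5(b) gives the corresponding inclusion.

Conversely, let $U=(x,y,\eta)$ satisfy (3.10). This covers both cases, because $\partial^+h\subset\partial^Ch$.

**Step 1.** Let $K$ be a Lipschitz constant of $h$, and require $\kappa_0K(1+2K)\le1/10$. Almost everywhere,

$$|\mu-1|\le\kappa K(1+\|\dot U\|)\le\kappa K(1+K|\mu|).$$

This yields first $|\mu|\le2$ and then $|\mu-1|\le1/10$. By Lemmas 5(a) and 4(c), $\eta\equiv0$.

**Step 2.** Consider the times at which $(t,x(t),y(t))\in\Sigma_k$, and write $\nabla'$ for the gradient in $(x,y)$. By Lemma 5(a), for almost all these times

$$(\dot x,\dot y)=\mu\nabla'f,\qquad\mu=1-\kappa\big(\partial_tf+\mu\|\nabla'f\|^2\big).$$

Lemma 3(d) then gives

$$\mu-1=-\kappa\,\frac{\partial_tf+\|\nabla'f\|^2}{1+\kappa\|\nabla'f\|^2}=\kappa\,O(\sqrt{\varepsilon_k}).$$

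Using Lemma 3(d) again, together with $a_k\ge\sqrt{\varepsilon_k}/2$, we obtain

$$\begin{aligned}\frac d{dt}r_k(t,x(t),y(t))&=\langle\nabla r_k,(1,V_k)\rangle+(\mu-1)\langle\nabla'r_k,V_k\rangle-\mu a_k\|\nabla'r_k\|^2+O(\varepsilon_k)\\&\le K_1\varepsilon_k+\big(K_1\kappa-\tfrac9{20}\big)\sqrt{\varepsilon_k},\end{aligned}$$

where $K_1$ is independent of $k$, $\kappa$ and $U$. Require also $K_1\kappa_0\le1/5$. The last expression is then negative for all large $k$.

Initially $r_k\le\delta_k/2$. By the barrier principle this inequality persists for all large $k$. Hence $y(t)=\varphi(t,x(t))$ on $[T_0,T]$.

**Step 3.** We now have $U(t)=\Psi(t,x(t))$, so $\mu=1$ and $\dot\eta=0$. Lemma 5(b) gives $\dot x\in F(t,x)$ a.e., and gives $\dot x\in G(t,x)$ a.e. if $\dot U\in\mu\,\partial^+h$. $\square$

**Theorem 1** *Assume $(\mathbf H_3)$ and let $\alpha\in\,]0,1[$. There exist $L>0$, a decreasing family $(C(t))_{t\in\mathbb R}$ of epigraphs of Lipschitz functions in $\mathbb R^{2n+6}$, and a Lipschitz mapping $\Phi:\mathbb R\times\mathbb R^n\to\mathbb R^{2n+6}$ whose first $n$ components are $x$, with the following properties.*

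*The sets satisfy $(\mathbf H_1)$ with $\rho=+\infty$ and $(\mathbf H_2)$ with $\zeta(t)=Lt$. For all $T_0<T$ and $x_0\in\mathbb R^n$, with $u_0:=\Phi(T_0,x_0)$, the following are equivalent:*

**(a)** *$u(\cdot)$ solves (1.1) with $N=N^C$;*

**(b)** *$u(\cdot)$ solves (1.2) with $\partial=\partial^C$;*

**(c)** *$u(t)=\Phi(t,x(t))$ for a solution $x(\cdot)$ of (1.3).*

*For the same sets and the same $\Phi$, the equivalence also holds with $N^L$, $\partial^L$ and (1.4).*

**Proof.** With $K$ and $\kappa_0$ as above, choose $M>0$ such that $M^{-2}\le\kappa_0$ and $(1+K^2/M^2)^{-1/2}\ge\alpha$. Put

$$C(t):=\{(U,z):\ z\ge Mt-h(t,U)/M\},\qquad\Phi(t,x):=(\Psi(t,x),Mt),\qquad L:=2M .$$

Proposition 1 gives $(\mathbf H_1)$. Since $K\le M^2$, the function $t\mapsto Mt-h(t,U)/M$ is nondecreasing and $L$-Lipschitz. So the sets decrease and $(\mathbf H_2)$ holds.

Let $\Pi$ stand for $\partial^Ch$ in the Clarke case and for $\partial^+h$ in the limiting case. By (2.1), at a boundary point

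$$-N(C(t),(U,z))=\mathbb R_+\big(\Pi(t,U)\times\{M\}\big).\tag{3.11}$$

The implication (b)$\Rightarrow$(a) is the reduction theorem of [10].

Assume (a) and write $u=(U,z)$. Where the nonnegative function $z-Mt+h(t,U)/M$ is positive, we have $\dot u=0$ a.e., so its derivative is nonpositive. It starts at $0$ and therefore vanishes identically. By (3.11), $\dot U\in\mu\,\Pi(t,U)$ with

$$\mu=\dot z/M=1-M^{-2}\tfrac d{dt}h(t,U(t)).$$

Proposition 2 gives $U(t)=\Psi(t,x(t))$ with $x(\cdot)$ as required. Then $z=Mt$, which proves (c).

Assume (c). By Proposition 2, $\dot u\in\Pi(t,U)\times\{M\}$. Since $\alpha^2M/L\le\alpha$, the inclusion in (2.1) gives $-\dot u\in\alpha^{-2}L\,\partial d(u,C(t))$, which is (b). $\square$

The next example shows that the nonregular members of the class of [10] are indispensable.

**Example 1** *Let $n=1$, $F\equiv[-1,1]$ and $G\equiv\{-1,1\}$. In no dimension do there exist regular sets $C(t)$ and a Lipschitz mapping $\Phi$, with first component $x$, such that all the curves $t\mapsto\Phi(t,a\pm t)$, $a\in\mathbb R$, solve (1.1). In particular Theorem 1 fails for $\alpha=1$.*

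Suppose they exist. Then $\Phi(t,\mathbb R)\subset C(t)$. At a point of differentiability of $\Phi$, each Fréchet normal to $C(t)$ at $\Phi(t,x)$ is thus orthogonal to $\partial_x\Phi$. By the theorems of Rademacher and Fubini,

$$\langle\partial_t\Phi\pm\partial_x\Phi,\partial_x\Phi\rangle=0\quad\text{a.e.}$$

Subtracting gives $\partial_x\Phi=0$, although its first component is $1$.

If a set is $1$-far, the Clarke subdifferential of its distance function on the tube is a convex subset of the unit sphere, hence a singleton. The distance is then $C^1$ on the tube, so the set is prox-regular and in particular regular [17]. $\square$

The case $\kappa=0$ of Proposition 2 gives the same representation by subgradient flows.

**Corollary 1** *Under $(\mathbf H_3)$ there is a Lipschitz function $E$ on $\mathbb R\times\mathbb R^{2n+5}$, namely $E=-h$, with the following property. The solutions of $-\dot U\in\partial^CE(t,U)$ with $U(T_0)=\Psi(T_0,x_0)$ project bijectively onto the solutions of (1.3). Those of $-\dot U\in\partial^LE(t,U)$ project bijectively onto the solutions of (1.4).*

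Theorem 1 also shows that the existence problem for (1.1) with the limiting cone contains the existence problem for all bounded inclusions with closed graph. Taking $n=1$, $F\equiv\{0\}$ and $G\equiv\emptyset$, we see that $(\mathbf H_1)$ cannot replace the definability assumption of [3, 9].

**Corollary 2** *For each $\alpha\in\,]0,1[$ there are a Lipschitz moving $\alpha$-far set in $\mathbb R^8$ and an initial point such that, on every interval $[T_0,T]$, (1.1) has exactly one solution with the Clarke cone and none with the limiting cone.*

## 4 A universal sweeping process

The right-hand side of (1.2) is only measurable in time, so a full converse must allow such a dependence. We replace $(\mathbf H_3)$ by the following assumption.

$(\mathbf H_4)$: $F,G:[T_0,T]\times\mathbb R^n\rightrightarrows\mathbb R^n$ have graphs in $\mathcal L([T_0,T])\otimes\mathcal B(\mathbb R^{2n})$, the product of the Lebesgue and Borel $\sigma$-fields. For each $t$, the graphs of $F(t,\cdot)$ and $G(t,\cdot)$ are closed. The values of $F$ are nonempty and convex, and $G(t,x)\subset F(t,x)\subset\beta(t)\mathbb B$ for an integrable function $\beta\ge1$.

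Any measurable, integrably bounded $G$ with closed graph in $x$ is covered, by taking $F(t,x)=\beta(t)\mathbb B$. Empty values of $G$ express state constraints.

**Theorem 2** *Let $n\ge1$ and $\alpha\in\,]0,1[$. There exist $L>0$, a decreasing family $(\mathcal C(s))_{s\in\mathbb R}$ of epigraphs of Lipschitz functions in $\mathbb R^{2n+12}$, and Lipschitz mappings $\Phi_c:\mathbb R\times\mathbb R^n\to\mathbb R^{2n+12}$, $c\in\mathbb R$, whose first $n$ components are $x$, with the following property.*

*For any pair $(F,G)$ satisfying $(\mathbf H_4)$, put*

$$\tau(t):=\int_{T_0}^t\beta(s)\,ds,\qquad C(t):=\mathcal C(\tau(t)).$$

*Then $(\mathbf H_1)$ and $(\mathbf H_2)$ hold with $\rho=+\infty$ and $\zeta=L\tau$. Moreover there is $c\in\mathbb R$ such that, for each $x_0\in\mathbb R^n$ and $u_0:=\Phi_c(0,x_0)$, the following are equivalent:*

**(a)** *$u(\cdot)$ solves (1.1) with $N=N^C$;*

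**(b)** *$u(\cdot)$ solves (1.2) with $\partial=\partial^C$;*

**(c)** *$u(t)=\Phi_c(\tau(t),x(t))$ for a solution $x(\cdot)$ of (1.3).*

*For the same $c$, the equivalence also holds with $N^L$, $\partial^L$ and (1.4).*

**Proof.** We construct one pair with closed graphs in $\mathbb R^{n+3}$ that contains all the pairs $(F,G)$, and apply Theorem 1 to it.

**Step 1.** The closed subsets of $\mathbb R^n\times\mathbb B$, including the empty set, form a compact metrizable space for Painlevé–Kuratowski convergence [18, Chapter 4]. Let $\mathcal P$ be the set of pairs $(A,B)$ of such subsets for which $B\subset A$ and $A$ projects onto $\mathbb R^n$. Both conditions pass to the limit, so $\mathcal P$ is compact.

Every nonempty compact metric space is a continuous image of the Cantor set [14, Theorem 4.18]. Fix a Cantor set $\Omega$ in an arc of the unit circle $\mathbb S\subset\mathbb R^2$ and a continuous surjection $\omega\mapsto(A_\omega,B_\omega)$ from $\Omega$ onto $\mathcal P$. Choosing the first preimage along the arc gives a Borel right inverse. For $\omega\in\mathbb S\setminus\Omega$, let $A_\omega$ be the union of the $A_{\omega'}$ over the points $\omega'\in\Omega$ nearest to $\omega$, and let $B_\omega:=\emptyset$. Both $\omega\mapsto A_\omega$ and $\omega\mapsto B_\omega$ have closed graphs on $\mathbb S$.

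The $1$-Lipschitz curves $Y:\mathbb R\to\mathbb R^2$ with $Y(0)=0$ form a compact convex metrizable set for locally uniform convergence. Extending a surjection from a Cantor subset of $\mathbb R$ affinely across its gaps, and by constants outside, we obtain a continuous surjection $c\mapsto Y_c$ from $\mathbb R$ onto this set.

Put $\operatorname{Sg}(a):=\{a/\|a\|\}$ for $a\in\mathbb R^2\setminus\{0\}$ and $\operatorname{Sg}(0):=\mathbb S$. For $(x,a,c)\in\mathbb R^n\times\mathbb R^2\times\mathbb R$ define

$$\hat F(s,x,a,c):=\operatorname{co}\{(p,\omega,0):\ \omega\in\operatorname{Sg}(Y_c(s)-a),\ (x,p)\in A_\omega\},$$

$$\hat G(s,x,a,c):=\{(p,\omega,0):\ \omega\in\operatorname{Sg}(Y_c(s)-a),\ (x,p)\in B_\omega\}.$$

This pair satisfies $(\mathbf H_3)$ in $\mathbb R^{n+3}$. Let $L$, $\mathcal C(\cdot)$ and $\Phi$ be given by Theorem 1, and put $\Phi_c(s,x):=\Phi(s,x,Y_c(s),c)$. These objects depend only on $n$ and $\alpha$.

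**Step 2.** Let $(F,G)$ satisfy $(\mathbf H_4)$ with $T_0=0$ and $\beta\equiv1$. The mapping

$$s\mapsto(\operatorname{gph}F(s,\cdot),\operatorname{gph}G(s,\cdot))\in\mathcal P$$

is Lebesgue measurable [18, Theorems 14.4 and 14.8]. It can therefore be written as $(A_{\omega(s)},B_{\omega(s)})$ with $\omega:[0,T]\to\Omega$ measurable. Choose $c$ such that $Y_c(s)=\int_0^s\omega$ on $[0,T]$.

Consider a solution of the inclusion with right-hand side $\hat F$ starting at $(x_0,0,c)$. Its last component is constant. Where $a\ne Y_c$ we have $\dot a=(Y_c-a)/\|Y_c-a\|$, and hence $\frac d{ds}\|Y_c-a\|\le0$. Thus $a=Y_c$ and $\dot a(s)=\omega(s)$ a.e.

Since $\omega(s)$ is an extreme point of the unit disc, only generators with $\omega=\omega(s)$ can enter the convex combination that gives the velocity. As $F(s,x)$ is convex, $\dot x\in F(s,x)$ a.e. If the velocity lies in $\hat G$, then $\dot x\in G(s,x)$ a.e.

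Conversely, if $x(\cdot)$ solves (1.3) or (1.4), then $(x,Y_c,c)$ solves the inclusion with right-hand side $\hat F$ or $\hat G$, respectively. The equivalences now follow from Theorem 1.

**Step 3.** In the general case, $\tau$ and its inverse are increasing and absolutely continuous. The substitution $s=\tau(t)$ replaces $(F,G)$ by $(F/\beta,G/\beta)$, to which Step 2 applies. It turns (1.1) into the sweeping process for $\mathcal C(\cdot)$, because normal cones are cones. It turns (1.2) into the same inclusion with $\zeta(s)=Ls$. This completes the proof. $\square$

For differential equations the sets can be taken regular and the motion rigid. In the moving frame, the process below is Henry's inclusion with a constant force. The assumption on the vector field is no restriction locally, since a continuous field on a compact set has a bounded uniformly continuous extension.

**Theorem 3** *Let $X:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be bounded and uniformly continuous, and let $\alpha\in\,]0,1[$. There exist an $\alpha$-far epigraph $S\subset\mathbb R^{2n+5}$ of a $C^1$ function, a vector $\mathbf v$, and a $C^1$ Lipschitz mapping $\Phi$ whose first $1+n$ components are $(t,x)$, with the following property. For $C(t):=S+t\mathbf v$ and $u_0:=\Phi(T_0,x_0)$, the solutions of (1.1) are exactly the curves $\Phi(t,x(t))$ such that $\dot x=X(t,x)$ and $x(T_0)=x_0$. Here $N^F=N^L=N^C$.*

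**Proof.** Put $v_0:=0$. For $k\ge1$ let $v_k$ be a mollification of $X$ with $\|v_k-X\|_\infty\le4^{-k}$. With the constants $\ell_k:=\sum_{j=1}^k\|v_j-v_{j-1}\|_\infty$, this is a chain for which $\varepsilon_k=O(2^{-k})$. Apply Lemma 3 and put $A:=\lim2e^{2\ell_k}$.

By Lemma 3(a), (b), $\varphi$ is $C^1$, and $V_k$ converges uniformly to $V:=(X,D\varphi\,(1,X))$, with $\|V_k\|^2=A-1+O(\varepsilon_k)$. By Lemma 3(c), the gradient of the Lipschitz function $f$ extends continuously across the null set $\mathcal M$, so $f$ is $C^1$.

Write now $U=(s,x,y)$ and $E(U):=As+f(s,x,y)$. On $\mathcal M$ we have

$$E=As,\qquad\nabla E=(1,V),\qquad\|\nabla E\|^2=A.\tag{4.1}$$

By Lemma 3(d), for all large $k$,

$$\langle\nabla r_k,\nabla E\rangle=-a_k\|\nabla r_k\|^2+O(\varepsilon_k)<0\quad\text{on }\Sigma_k.\tag{4.2}$$

For $M$ large, $S:=\{(U,z):z\ge-E(U)/M\}$ is $\alpha$-far by Proposition 1. Put $\mathbf v:=(0,M+A/M)$ and $\Phi(t,x):=(t,x,\varphi(t,x),Mt)$.

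As in Theorem 1, a solution starting at $u_0$ stays on the boundary of $C(t)$. It therefore satisfies

$$\dot u=\mu\,(\nabla E(U),M),\qquad\mu=\frac{M^2+A}{M^2+\|\nabla E(U)\|^2}>0 .$$

By (4.2) and the barrier principle, $U(t)\in\mathcal M$ for all $t$. Then (4.1) gives $\mu=1$, $s=t$, $z=Mt$ and $\dot x=X(t,x)$.

Conversely, if $\dot x=X(t,x)$, then by (4.1) the curve $\Phi(t,x(t))$ lies on the boundary of $C(t)$ and has velocity $(\nabla E,M)$. So it solves (1.1). $\square$

These theorems describe only the trajectories issued from the indicated initial points, and we do not claim that the dimensions are minimal. We do not know whether the moving set of Theorem 2 can be replaced by a rigid translation.
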